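\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\title[Semialgebraic families and stable structures]{Semialgebraic families of finite Littlestone dimension and stable structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Ex}{\mathbb{E}}

\begin{document}

\begin{abstract}
We prove that the translates of half a parabola, a family of Littlestone dimension $2$, cannot be represented in any structure with a stable theory. In particular, this family is not a Boolean combination of families of zero sets over any fields. There are semialgebraic graphs of arbitrarily large girth with the same property. The obstruction is a polynomial multiple ergodic theorem that holds for every formula in a stable structure. In the positive direction, we show that a semialgebraic family has finite Littlestone dimension if and only if it is a Boolean combination of semialgebraic equations in the sense of Srour.
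\end{abstract}

\maketitle

\section{Introduction}

Zero sets are the basic geometric source of finite Littlestone dimension. Guingona, Kolesnikov, Nierwinski, and Soucy \cite{GKNS} show that the zero sets of the non-trivial linear combinations of $d$ linearly independent functions, from any set to any field, have Littlestone dimension $d-1$. They contrast this with sets defined by inequalities, whose Littlestone dimension is usually infinite. Some families defined by inequalities do have finite dimension, however. Are these always built from zero sets, once the functions and the fields are suitably chosen?

There are two explanations for the finite dimension of zero sets, and each suggests a weaker form of the question. The first is a chain condition: families of zero sets are \emph{equations} in the sense of Srour \cite{PS}. The second is that algebraically closed fields have stable theories. Chase and Freitag \cite{CF} obtain many more families of finite Littlestone dimension from other stable structures, such as differentially closed fields. We show that, up to Boolean combinations, the first explanation covers every semialgebraic family of finite Littlestone dimension. The second does not, even if all stable structures and arbitrary encodings are allowed.

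The closest earlier work is the preprint of Hoffmann, Tran, and Ye \cite{HTY}, which analyzes stable formulas in ordered structures, including real closed fields, by means of order-free formulas and rectangles. Our Lemma \ref{Lemma_Classes} is in the spirit of that analysis. We do not use their results, and Theorem \ref{Theorem_Parabola} shows that Boolean combinations of algebraic sets and rectangles do not exhaust the stable semialgebraic relations. For finite systems of points and half-planes, Harms and Zamaraev \cite{HZ} show that bounded Littlestone dimension does yield a description by boundedly many equalities. Boolean combinations of zero sets appear in communication complexity in \cite{GHIS}. In general, a stable formula need not be a Boolean combination of equations; see \cite{MPZ} for examples and history.

Our obstruction comes from ergodic theory. Walsh \cite{Walsh} proved that polynomial multiple ergodic averages converge for actions of nilpotent groups, extending the theorem of Tao \cite{Tao} (see also \cite{Austin}). Zorin-Kranich \cite{ZK} showed that the limit does not depend on the averaging sets. These theorems concern \emph{products} of functions evaluated along polynomial orbits. We prove that the convergence of the integrated averages persists when the product is replaced by any formula in a stable structure.

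The main results are as follows.
\begin{description}
\item[Theorem \ref{Theorem_Equations}] A semialgebraic family has finite Littlestone dimension if and only if it is a Boolean combination of semialgebraic equations.
\item[Theorem \ref{Theorem_Ergodic}] In a stable structure, the averages of every polynomial correlation sequence over long intervals converge, uniformly in the position of the interval.
\item[Theorem \ref{Theorem_Parabola}] The translates of $\{(t,t^2):t>0\}$ have Littlestone dimension $2$, but cannot be represented in any stable structure.
\item[Theorem \ref{Theorem_Girth}] There are semialgebraic bipartite graphs of arbitrarily large girth that cannot be represented in any stable structure.
\end{description}

\section{Preliminaries}

A \emph{family} on $X$ indexed by $Y$ is a set $R\subseteq X\times Y$. Its \emph{members} are the sets $R_b=\{a\in X:(a,b)\in R\}$. Boolean combinations of families are finite and are formed inside $X\times Y$. We identify sets and formulas with their $\{0,1\}$-valued indicator functions. For a binary string $\tau$, we write $\tau|k$ for $(\tau(0),\dots,\tau(k-1))$.

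\begin{definition}
Let $R\subseteq X\times Y$. A \emph{labeled tree of depth $L$} consists of points $a_\sigma\in X$ for $\sigma\in\{0,1\}^{<L}$ and indices $b_\tau\in Y$ for $\tau\in\{0,1\}^L$. It is \emph{well-labeled} if $R(a_{\tau|k},b_\tau)=\tau(k)$ for all $\tau$ and all $k<L$. The \emph{Littlestone dimension} $\ldim(R)$ is the supremum of the depths of well-labeled trees, and is $-\infty$ if $Y$ is empty. A structure $M$ is \emph{stable} if every formula $\varphi(x;y)$ defines a family of finite Littlestone dimension in $M$.
\end{definition}

Here $x$ and $y$ are finite tuples of variables. Stability of $M$ in this sense is the usual stability of its theory, by the following standard fact.

\begin{lemma}[{\cite[Section II.2]{Shelah}}]\label{Lemma_Ladder}
A family $R$ has finite Littlestone dimension if and only if there is a bound on the length of sequences $(a_i,b_i)$ satisfying $(a_i,b_j)\in R\Leftrightarrow i<j$. Boolean combinations of families of finite Littlestone dimension have finite Littlestone dimension.
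\end{lemma}

\begin{definition}
Let $R\subseteq X\times Y$.
\begin{enumerate}
\item $R$ is a \emph{family of zero sets} if there are a field $F$ and maps $f:X\to F^d$ and $g:Y\to F^d$ with $R=\{(a,b):f(a)\cdot g(b)=0\}$.
\item $R$ is an \emph{equation} if there is a bound on the length of sequences $(a_i,b_i)$ such that
\begin{equation}\label{Eq_Chain}
(a_i,b_j)\in R\text{ for all }i<j\quad\text{and}\quad(a_i,b_i)\notin R\text{ for all }i.
\end{equation}
\item $R$ is \emph{stably representable} if there are a stable structure $M$, a formula $\varphi(x;y)$, and maps $\alpha:X\to M^{|x|}$ and $\beta:Y\to M^{|y|}$ such that $R(a,b)=\varphi(\alpha(a);\beta(b))$ for all $a$ and $b$.
\end{enumerate}
\end{definition}

The maps $f$, $g$, $\alpha$, and $\beta$ are arbitrary. Condition (3) is the version, for a single relation, of trace definability \cite{Walsberg} in a stable structure.

\begin{remark}\label{Remark_Implications}
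A family of zero sets is an equation. Indeed, in \eqref{Eq_Chain} the vector $g(b_j)$ is orthogonal to $f(a_i)$ for $i<j$ but not to $f(a_j)$, so the vectors $f(a_j)$ are linearly independent. An equation has finite Littlestone dimension, since the nodes $1^i$ and the leaves $1^j0\cdots0$ of a well-labeled tree satisfy \eqref{Eq_Chain}. This is essentially the proof of the upper bound in \cite{GKNS}.

A Boolean combination of families of zero sets, possibly over different fields, is stably representable: take for $M$ the disjoint union of the algebraic closures of the fields. A stably representable family has finite Littlestone dimension.
\end{remark}

\begin{definition}
A \emph{mean} on a set $\Omega$ is a positive linear functional $\mu$ on the bounded real functions on $\Omega$ with $\mu(1)=1$. We write $\mu_\omega F(\omega)$ for $\mu(F)$. If a group $G$ acts on $\Omega$, then $\mu$ is \emph{invariant} if $\mu_\omega F(g\omega)=\mu_\omega F(\omega)$ for all $F$ and all $g\in G$.
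\end{definition}

If $\lambda$ and $\mu$ are means on $S$ and $\Omega$, then $F\mapsto\lambda_s\mu_\omega F(s,\omega)$ is a mean on $S\times\Omega$. In general it depends on the order of $\lambda$ and $\mu$. Every nilpotent group is amenable, so it carries a mean invariant under left translation. An ultralimit of averages over intervals whose lengths tend to infinity is an invariant mean on $\ZZ$.

\section{Semialgebraic families and equations.}

In this section $K$ is a real closed field. We use cell decomposition, definable choice, and the basic properties of dimension for semialgebraic sets; see \cite{BCR,vdD}. We set $\dim\emptyset=-\infty$. An algebraic subset of $K^m\times K^n$ is defined by a single polynomial, a sum of squares. Separating its monomials shows that it is a family of zero sets, and hence an equation.

Lemma \ref{Lemma_Classes} says that a semialgebraic family of finite Littlestone dimension has only finitely many members up to sets of lower dimension. We then use it to turn each piece of an algebraic stratification into an equation.

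\begin{lemma}\label{Lemma_Classes}
Let $R\subseteq K^m\times K^n$ be semialgebraic of finite Littlestone dimension, and let $A\subseteq K^m$ be non-empty and semialgebraic. The equivalence relation
\[
b\sim_A b'\iff\dim\bigl((R_b\sd R_{b'})\cap A\bigr)<\dim A
\]
has finitely many classes.
\end{lemma}

\begin{proof}
The relation $\sim_A$ is semialgebraic. Suppose it has infinitely many classes. By definable choice, there is a semialgebraic map $\gamma:(0,1)\to K^n$ whose values are pairwise inequivalent. For $a\in A$, let $S_a=\{t:(a,\gamma(t))\in R\}$. Call $t$ a \emph{jump} if, for some $a\in A$ and $\eta>0$, the set $S_a$ contains one of the intervals $(t-\eta,t)$ and $(t,t+\eta)$ and is disjoint from the other.

Suppose there are infinitely many jumps. Then they fill an interval $I$, on which we can choose semialgebraic witnesses $a(t)$ and $\eta(t)$. Shrinking $I$, we may assume that all these jumps have the same direction, that $\eta$ is continuous, and then that $\eta(t)$ exceeds the length of $I$. For distinct $t,t'\in I$, the condition $(a(t),\gamma(t'))\in R$ is now equivalent to $t<t'$ throughout, or to $t>t'$ throughout. This contradicts Lemma \ref{Lemma_Ladder}.

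Hence some open interval $I$ contains no jump. For each $a\in A$, the set $S_a\cap I$ is finite or cofinite in $I$. Let $A'$ be the set of $a$ for which it is cofinite. The semialgebraic set
\[
\{(a,t)\in A\times I:a\in R_{\gamma(t)}\sd A'\}
\]
has finite fibers over $A$, so its dimension is at most $\dim A$. Therefore its fiber over $t$ has dimension less than $\dim A$ for all but finitely many $t\in I$. Any two such $t$ give equivalent values of $\gamma$, a contradiction.
\end{proof}

\begin{proposition}\label{Proposition_Stratum}
Let $R\subseteq K^m\times K^n$ be semialgebraic of finite Littlestone dimension. Let $W'\subseteq W$ be algebraic subsets of $K^m\times K^n$ such that the restriction of the indicator of $R$ to $W\setminus W'$ is locally constant. Then $E=(R\cap W)\cup W'$ is an equation.
\end{proposition}

\begin{proof}
Suppose not. The hypotheses persist in elementary extensions of $K$, so by compactness we may assume that an infinite sequence $(a_i,b_i)$ satisfies \eqref{Eq_Chain} for $E$. By Ramsey's theorem, we may assume that $W'(a_i,b_j)$ is constant for $i<j$ and that $W(a_i,b_i)$ is constant. Since $W'$ is an equation and $(a_i,b_i)\notin W'$, the first constant is $0$. Since $W$ is an equation containing $E$, the second is $1$. Thus, for $i<j$,
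\begin{equation}\label{Eq_Sides}
(a_i,b_j)\in(W\setminus W')\cap R\quad\text{and}\quad(a_i,b_i)\in(W\setminus W')\setminus R.
\end{equation}

Write $W=\{(a,b):f(a)\cdot g(b)=0\}$ with $f$ and $g$ polynomial. The spaces $V_i=\Span\{g(b_j):j\ge i\}$ decrease. After discarding finitely many terms, they all equal one space $V$. Let $A$ be the set of $a$ such that $f(a)$ is orthogonal to $V$. Then $A\times\{b_j\}\subseteq W$ for all $j$. Also $a_i\in A$ for all $i$, because $f(a_i)$ is orthogonal to $V_{i+1}$.

Partition $A$ into finitely many cells. By Lemma \ref{Lemma_Classes}, there are $i<j$ such that $b_i\sim_C b_j$ for every cell $C$. Let $C$ be the cell containing $a_i$. By \eqref{Eq_Sides}, local constancy, and the closedness of $W'$, every $a\in C$ sufficiently near $a_i$ belongs to $R_{b_j}\setminus R_{b_i}$. A non-empty relatively open subset of a cell has the dimension of the cell. This contradicts $b_i\sim_C b_j$.
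\end{proof}

\begin{theorem}\label{Theorem_Equations}
For a semialgebraic family $R\subseteq K^m\times K^n$, the following are equivalent:
\begin{enumerate}
\item $R$ has finite Littlestone dimension;
\item $R$ is a union of at most $m+n+1$ sets $E\setminus W$, where $E$ is a semialgebraic equation and $W$ is algebraic;
\item $R$ is a Boolean combination of equations.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) $\Rightarrow$ (2): Let $W_0=K^{m+n}$. Given a non-empty algebraic set $W_i$, let $W_{i+1}$ be the Zariski closure of the boundary of $R\cap W_i$ in $W_i$. This boundary has smaller dimension than $W_i$, and Zariski closure preserves dimension. So $W_r=\emptyset$ for some $r\le m+n+1$. By Proposition \ref{Proposition_Stratum}, each $E_i=(R\cap W_i)\cup W_{i+1}$ is an equation, and $R=\bigcup_{i<r}(E_i\setminus W_{i+1})$.

The implication (2) $\Rightarrow$ (3) is immediate, and (3) $\Rightarrow$ (1) follows from Remark \ref{Remark_Implications} and Lemma \ref{Lemma_Ladder}.
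\end{proof}

\section{Polynomial averages in stable structures.}

We now turn to stable representations. The first two lemmas are known in other forms, and we include their short proofs. Lemma \ref{Lemma_Tree} is the bound on sequential Rademacher complexity from \cite{BPS,RST}, which rests on Littlestone's algorithm \cite{Littlestone}. What matters for us is that it is a \emph{linear} inequality, so it survives averaging.

Write $\Ex_\tau$ for the average over $\tau\in\{0,1\}^L$, and put
\[
\varepsilon_k=2\tau(k)-1,\qquad\delta_d(L)=\frac{d\log(L+1)+1}{\sqrt L}.
\]

\begin{lemma}\label{Lemma_Tree}
If $\ldim(R)\le d$, then every labeled tree of depth $L\ge1$ satisfies
\[
\Ex_\tau\frac1L\sum_{k<L}\varepsilon_kR(a_{\tau|k},b_\tau)\le\delta_d(L).
\]
\end{lemma}

\begin{proof}
Let $V\subseteq Y$ be non-empty and let $a\in X$. For some $e\in\{0,1\}$, the subfamily indexed by $\{b\in V:R(a,b)\ne e\}$ has smaller Littlestone dimension than the subfamily indexed by $V$. Otherwise we could join two well-labeled trees of maximal depth below the root $a$. Fix such a value $e(V,a)$, and let $e(\emptyset,a)=0$.

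Given $J\subseteq\{0,\dots,L-1\}$ and $\tau$, start with $V_0=Y$ and define
\[
e^J_k=\begin{cases}e(V_k,a_{\tau|k})&\text{if }k\notin J,\\1-e(V_k,a_{\tau|k})&\text{if }k\in J,\end{cases}
\]
and $V_{k+1}=\{b\in V_k:R(a_{\tau|k},b)=e^J_k\}$. For each $\tau$, we can choose $J$ step by step so that $e^J_k=R(a_{\tau|k},b_\tau)$ for all $k$. Then $b_\tau$ lies in every $V_k$, and each element of $J$ lowers the dimension, so $|J|\le d$.

Let $Z_J=\sum_{k<L}\varepsilon_ke^J_k$. For fixed $J$, the value $e^J_k$ depends only on $\tau|k$. Hence $\Ex_\tau\exp(\eta Z_J)\le(\cosh\eta)^L\le\exp(\eta^2L/2)$ for $\eta>0$. There are at most $(L+1)^d$ sets $J$ with $|J|\le d$, so Jensen's inequality gives
\[
\Ex_\tau\max_{|J|\le d}Z_J\le\frac{d\log(L+1)}{\eta}+\frac{\eta L}{2}.
\]
Take $\eta=L^{-1/2}$ and divide by $L$.
\end{proof}

The next lemma can also be derived from the stability of randomizations \cite{BK} and Grothendieck's double limit criterion \cite{Grothendieck}.

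\begin{lemma}\label{Lemma_Fubini}
Let $R\subseteq X\times Y$ have finite Littlestone dimension. Let $\mu$ be a mean on $\Omega$, let $u:\ZZ\times\Omega\to X$ and $v:\ZZ\times\Omega\to Y$ be maps, and put $F(s,t)=\mu_\omega R(u(s,\omega),v(t,\omega))$. Then, for all means $\lambda$ and $\lambda'$ on $\ZZ$,
\[
\lambda_s\lambda'_tF(s,t)=\lambda'_t\lambda_sF(s,t).
\]
\end{lemma}

\begin{proof}
Call the two sides $A$ and $B$, and let $d=\ldim(R)$. Take an integer variable $s_\sigma$ for each $\sigma\in\{0,1\}^{<L}$ and an integer variable $t_\tau$ for each $\tau\in\{0,1\}^L$. Apply Lemma \ref{Lemma_Tree} to the labels $u(s_\sigma,\omega)$ and $v(t_\tau,\omega)$, and then apply $\mu$. For all values of the variables,
\[
\Ex_\tau\frac1L\sum_{k<L}\varepsilon_kF(s_{\tau|k},t_\tau)\le\delta_d(L).
\]
Order the strings so that each $\sigma$ comes after all strings beginning with $\sigma0$ and before all strings beginning with $\sigma1$. Take the iterated mean of the inequality in this order, with the first variable outermost, using $\lambda$ for each $s_\sigma$ and $\lambda'$ for each $t_\tau$. The term $F(s_{\tau|k},t_\tau)$ becomes $A$ if $\tau(k)=1$ and $B$ if $\tau(k)=0$. Hence $(A-B)/2\le\delta_d(L)$. The reverse order gives $(B-A)/2\le\delta_d(L)$. Let $L\to\infty$.
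\end{proof}

\begin{definition}
Let $G$ be a nilpotent group. For $p:\ZZ\to G$, put $Dp(t)=p(t)^{-1}p(t+1)$. We call $p$ \emph{polynomial} if $D^kp$ is identically $1$ for some $k$.

Suppose that $G$ acts on a set $\Omega$ with an invariant mean $\mu$. Let $\varphi(x_1,\dots,x_r)$ be a formula in a structure $M$, let $\alpha_i:\Omega\to M^{|x_i|}$ be arbitrary maps, and let $p_i:\ZZ\to G$ be polynomial. The \emph{correlation sequence} of these data is
\[
c(t)=\mu_\omega\,\varphi\bigl(\alpha_1(p_1(t)\omega),\dots,\alpha_r(p_r(t)\omega)\bigr).
\]
\end{definition}

We use Leibman's theorem \cite{Leibman} that the polynomial sequences in a nilpotent group form a group under pointwise multiplication. Call $p$ \emph{normalized} if $p(0)=1$. In a correlation sequence we may assume that every $p_i$ is normalized, by absorbing $p_i(0)$ into $\alpha_i$.

The proof of Theorem \ref{Theorem_Ergodic} uses Bergelson's PET induction \cite{Bergelson}, in the form Leibman gave it for nilpotent groups \cite{LeibmanRec}. Fix a central series $G=G_1\supseteq\dots\supseteq G_{h+1}=\{1\}$. Let $p$ be a normalized polynomial sequence that is \emph{non-trivial}, meaning not identically $1$. Let $l$ be largest with $p(\ZZ)\subseteq G_l$. The image $\bar p$ of $p$ in the abelian group $G_l/G_{l+1}$ is not constant, so there is a unique $e\ge1$ such that $D^e\bar p$ is a non-zero constant. We call $(l,e)$ the \emph{level} of $p$, and this constant its \emph{leading coefficient}. Levels are well-ordered by declaring $(l,e)<(l',e')$ if $l>l'$, or if $l=l'$ and $e<e'$.

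The \emph{weight} of a finite list of normalized polynomial sequences assigns to each level the number of distinct leading coefficients at that level. Trivial sequences are ignored. Two weights are compared at the greatest level where they differ. For fixed $h$, this is a well-ordering.

\begin{lemma}\label{Lemma_Weight}
Let $G$, $\Omega$, $\mu$, and $M$ be as above. Let $p_1,\dots,p_r$ be normalized non-trivial polynomial sequences, with $r\ge1$, and put $a(t,\omega)=(\alpha_i(p_i(t)\omega))_{i\le r}$. For every formula $\psi(z_0,\dots,z_n)$ and all invariant means $\lambda^1,\dots,\lambda^n$ on $\ZZ$, the sequence
\[
c'(t)=\lambda^1_{t_1}\cdots\lambda^n_{t_n}\mu_\omega\,\psi\bigl(a(t,\omega),a(t_1,\omega),\dots,a(t_n,\omega)\bigr)
\]
is a correlation sequence in $M$ of smaller weight than $(p_1,\dots,p_r)$, for a group with a central series of the same length.
\end{lemma}

\begin{proof}
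Let $\Omega'=\ZZ^n\times\Omega$, with the mean $\mu'=\lambda^1_{s_1}\cdots\lambda^n_{s_n}\mu_\omega$. Let $G'$ be the group of all functions $\ZZ^n\to G$, and let $G'_l$ consist of the functions with values in $G_l$. We identify $G$ with the constant functions. The group $G'$ acts on $\Omega'$ by $g(s,\omega)=(s,g(s)\omega)$. This action preserves $\mu'$, because $\mu$ is the innermost mean.

Put $s_0=0$. For $1\le i\le r$ and $0\le j\le n$, define
\[
p_{ij}(t)(s)=p_i(s_j)^{-1}p_i(t+s_j),\qquad\alpha_{ij}(s,\omega)=\alpha_i(p_i(s_j)\omega).
\]
For $k\ge1$ we have $(D^kp_{ij})(t)(s)=(D^kp_i)(t+s_j)$. So $p_{ij}$ is a normalized polynomial sequence in $G'$ with the same level and leading coefficient as $p_i$.

Let $q$ be one of the $p_i$ of least level. By invariance of the $\lambda^j$, we may substitute $t_j=t+s_j$ in the definition of $c'(t)$. By invariance of $\mu'$, we may then replace $\omega'=(s,\omega)$ by $q(t)^{-1}\omega'$. This gives
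\[
c'(t)=\mu'_{\omega'}\,\psi\Bigl(\bigl(\alpha_{ij}(p_{ij}(t)q(t)^{-1}\omega')\bigr)_{i,j}\Bigr),
\]
a correlation sequence for the normalized polynomial sequences $p_{ij}q^{-1}$.

If $p_i$ has greater level than $q$, then $p_{ij}q^{-1}$ has the level and leading coefficient of $p_i$. If $p_i$ has the level of $q$ and a different leading coefficient, then $p_{ij}q^{-1}$ has that level, and its leading coefficient is the difference of the two. In the remaining case, $p_{ij}q^{-1}$ is trivial or has smaller level. Thus the weight is unchanged above the level of $q$ and drops by one at that level.
\end{proof}

To compare two invariant means, we sample the moving arguments of $\varphi$ at many times. Induction allows us to change the mean used for the outermost sample, and stability allows us to make any sample the outermost one. So no formula can tell which mean produced which sample. The symmetrization argument of Vapnik and Chervonenkis \cite{VC} then shows that the two means agree.

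\begin{theorem}\label{Theorem_Ergodic}
Let $c$ be a correlation sequence in a stable structure $M$. Then all invariant means on $\ZZ$ take the same value at $c$. Consequently, the averages
\[
\frac1{|I|}\sum_{t\in I}c(t)
\]
over intervals $I\subseteq\ZZ$ converge to this value as $|I|\to\infty$.
\end{theorem}

\begin{proof}
The second assertion follows from the first by taking ultralimits of averages. We prove the first by induction on the weight, simultaneously for all data whose group has a central series of a fixed length. If every $p_i$ is trivial, then $c$ is constant.

Otherwise, let $a(t,\omega)$ list the arguments $\alpha_i(p_i(t)\omega)$ with $p_i$ non-trivial, and let $b(\omega)$ list the others. We add a dummy argument if there are no others. Then
\[
c(t)=\mu_\omega\,\varphi\bigl(a(t,\omega);b(\omega)\bigr).
\]
Let $\Psi(z_0,\dots,z_n)$ be a finite real linear combination of formulas. For invariant means $\lambda^0,\dots,\lambda^n$ on $\ZZ$, consider
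\begin{equation}\label{Eq_Iterated}
\lambda^0_{t_0}\cdots\lambda^n_{t_n}\mu_\omega\,\Psi\bigl(a(t_0,\omega),\dots,a(t_n,\omega)\bigr).
\end{equation}
We make two observations. By linearity, it suffices to check them when $\Psi$ is a formula.

First, adjacent operators $\lambda^j_{t_j}$ and $\lambda^{j+1}_{t_{j+1}}$ commute. To see this, fix $t_0,\dots,t_{j-1}$, and combine all the means to the right of $\lambda^{j+1}$ into one mean on $\ZZ^{n-j-1}\times\Omega$. Since $M$ is stable, $\Psi$ has finite Littlestone dimension as a relation between $z_j$ and the tuple of all the other variables. The argument in position $j$ does not depend on $t_{j+1}$, and the other arguments do not depend on $t_j$. So Lemma \ref{Lemma_Fubini} applies.

Second, \eqref{Eq_Iterated} does not depend on $\lambda^0$. This follows from Lemma \ref{Lemma_Weight} and the induction hypothesis.

Together, these show that \eqref{Eq_Iterated} does not depend on any of the $\lambda^j$. Denote it by $\Lambda(\Psi)$. Taking all the $\lambda^j$ equal and using the first observation, we see that $\Lambda(\Psi)$ is unchanged when the variables $z_j$ of $\Psi$ are permuted.

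Now let $n=2L-1$. For $\tau\in\{0,1\}^L$, define
\[
\Psi_\tau(z_0,\dots,z_n)=\max_y\frac1L\sum_{k<L}\varepsilon_k\bigl(\varphi(z_{2k};y)-\varphi(z_{2k+1};y)\bigr),
\]
where $y$ ranges over tuples from $M$. This function takes finitely many values, each on a definable set, so it is a linear combination of formulas. Changing $\tau(k)$ exchanges $z_{2k}$ and $z_{2k+1}$. Hence $\Lambda(\Psi_\tau)$ is independent of $\tau$.

Let $\lambda$ and $\lambda'$ be invariant means on $\ZZ$. Compute $\Lambda(\Psi_{1\cdots1})$ with $\lambda$ in the even positions and $\lambda'$ in the odd positions. Bounding the maximum from below by the choice $y=b(\omega)$ gives
\[
\Lambda(\Psi_{1\cdots1})\ge\lambda(c)-\lambda'(c).
\]
On the other hand, let $d=\ldim(\varphi)$. For all $z_0,\dots,z_n$,
\begin{align*}
\Ex_\tau\Psi_\tau\le{}&\Ex_\tau\max_y\frac1L\sum_{k<L}\varepsilon_k\varphi(z_{2k};y)\\
&+\Ex_\tau\max_y\frac1L\sum_{k<L}(-\varepsilon_k)\varphi(z_{2k+1};y)\le2\delta_d(L).
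\end{align*}
For the first term, we applied Lemma \ref{Lemma_Tree} with $z_{2k}$ at every node of depth $k$ and a maximizing $y$ at each leaf. The second term is bounded in the same way, since $(-\varepsilon_k)_k$ and $(\varepsilon_k)_k$ have the same distribution. Therefore
\[
\lambda(c)-\lambda'(c)\le\Lambda(\Psi_{1\cdots1})=\Lambda(\Ex_\tau\Psi_\tau)\le2\delta_d(L).
\]
Letting $L\to\infty$ and exchanging $\lambda$ and $\lambda'$, we obtain $\lambda(c)=\lambda'(c)$.
\end{proof}

\begin{remark}
When $M$ is finite, Theorem \ref{Theorem_Ergodic} amounts to the weak convergence of the averages over $\ZZ$ studied in \cite{Walsh,ZK}. The theorem also characterizes stable theories. An unstable theory has a model with tuples $a_i,b_j$, for $i,j\in\ZZ$, such that $\varphi(a_i;b_j)$ holds exactly when $i>j$. Then $\mu_j\varphi(a_{j+t};b_j)$ is the indicator of $t>0$.
\end{remark}

\section{Families without a stable representation.}

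The proof of Theorem \ref{Theorem_Ergodic} uses the stability of many formulas besides $\varphi$. As a result, it can rule out a stable representation of a family whose own Littlestone dimension is finite.

\begin{proposition}\label{Proposition_Obstruction}
Let $G$ be a nilpotent group, let $p:\ZZ\to G$ be polynomial, and let $R\subseteq G\times G$. Suppose that, for all $g\in G$ and all non-zero $t\in\ZZ$,
\[
(p(t)g,g)\in R\iff t>0.
\]
Then $R$ is not stably representable.
\end{proposition}

\begin{proof}
Suppose that $\varphi$, $\alpha$, and $\beta$ represent $R$ in a stable structure, and let $\mu$ be a left-invariant mean on $G$. The correlation sequence $\mu_g\varphi(\alpha(p(t)g);\beta(g))$ has average $1$ on $[1,N]$ and average $0$ on $[-N,-1]$, for every $N$. This contradicts Theorem \ref{Theorem_Ergodic}.
\end{proof}

\begin{theorem}\label{Theorem_Parabola}
The semialgebraic family
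\[
H=\{(a,b)\in\RR^2\times\RR^2:a-b=(t,t^2)\text{ for some }t>0\}
\]
is an equation of Littlestone dimension $2$. It is not stably representable. In particular, it is not a Boolean combination of families of zero sets over any fields.
\end{theorem}

\begin{proof}
Distinct translates of the parabola share at most one point. In a sequence of length $4$ satisfying \eqref{Eq_Chain}, the distinct members $H_{b_2}$ and $H_{b_3}$ would share the distinct points $a_0$ and $a_1$. So $H$ is an equation. Likewise, the leaves $110$ and $111$ of a well-labeled tree of depth $3$ would give distinct members sharing two points, so $\ldim(H)\le2$. The origin lies in two distinct members and is omitted by two others, so $\ldim(H)=2$.

Now apply Proposition \ref{Proposition_Obstruction} with $G=\RR^2$ and $p(t)=(t,t^2)$. The last assertion follows from Remark \ref{Remark_Implications}.
\end{proof}

A family $R\subseteq X\times Y$ is also a bipartite graph on the disjoint union of $X$ and $Y$. The graph $H$ has no cycle of length $4$. Non-abelian groups allow us to exclude all short cycles.

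\begin{theorem}\label{Theorem_Girth}
For every $n\ge4$, there is a semialgebraic bipartite graph with no cycle of length at most $n$ that is not stably representable.
\end{theorem}

\begin{proof}
Consider the algebra of real polynomials in two non-commuting variables $U$ and $V$, modulo the monomials of degree greater than $n$. The elements with constant term $1$ form a nilpotent group $G$, which we identify with a Euclidean space by taking coefficients. For $t\in\RR$, let $p(t)=e^{tU}e^{tV}$. The coordinates of $p$ are polynomials in $t$, and $p$ is injective because the coefficient of $U$ is $t$. The restriction of $p$ to $\ZZ$ is a polynomial sequence, being a product of two homomorphisms. So
\[
R=\{(p(t)g,g):g\in G,\ t\in\RR,\ t>0\}
\]
is semialgebraic, and it is not stably representable by Proposition \ref{Proposition_Obstruction}.

Label each edge by its value of $t$. Distinct edges at a vertex have distinct labels. A cycle of length $2k$ therefore gives a relation
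\[
p(t_{2k})^{-1}p(t_{2k-1})\cdots p(t_2)^{-1}p(t_1)=1
\]
in which cyclically consecutive $t_i$ are distinct. Conjugating by $e^{t_{2k}V}$ and combining adjacent factors, we obtain
\[
e^{r_1U}e^{r_2V}\cdots e^{r_{2k-1}U}e^{r_{2k}V}=1,
\]
where each $r_i$ is a difference of consecutive labels, and so is non-zero. If $2k\le n$, the coefficient of $(UV)^k$ on the left is $r_1\cdots r_{2k}\ne0$, a contradiction.
\end{proof}

The half-parabola also appears, after rescaling, near a typical endpoint in a family of segments. Let $S\subseteq\RR^3$ be semialgebraic, and consider the family with members
\[
R_{(u,v)}=\{(x,ux+v):(u,v,x)\in S\}.
\]
It selects a subset of each non-vertical line, so its Littlestone dimension is at most $2$. Call $(x,ux+v)$ an \emph{endpoint} if $S(u,v,\cdot)$ has different one-sided limits at $x$.

\begin{corollary}\label{Corollary_Segments}
If this family is stably representable, then all its endpoints lie on one algebraic curve.
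\end{corollary}

\begin{proof}
Suppose that the set of endpoints has dimension $2$. Take a $C^1$ cell decomposition of $\RR^3$ compatible with $S$. There is a cell $x=\xi(u,v)$ over an open set such that exactly one of the two adjacent bands lies in $S$, and such that $(u,v)\mapsto(\xi,u\xi+v)$ has two-dimensional image. The Jacobian $\xi_u-\xi\xi_v$ of this map is non-zero somewhere. After a translation and a vertical shear of the plane, we may assume that this happens at $(0,0)$ and that $\xi(0,0)=0$. Then $\kappa=\xi_u(0,0)\ne0$.

For $g\in\ZZ^2$ and $N\ge1$, define a point and a line by
\[
P_N(g)=\Bigl(\frac{g_1}{N},\frac{g_1^2-g_2}{2\kappa N^2}\Bigr),\qquad
\ell_N(g)=\Bigl(\frac{g_1}{\kappa N},-\frac{g_1^2+g_2}{2\kappa N^2}\Bigr),
\]
where the line is given by its coordinates $(u,v)$. Direct substitution shows that $P_N(g+(t,t^2))$ lies on $\ell_N(g)$. Its first coordinate is $(g_1+t)/N$, whereas $\xi(\ell_N(g))=g_1/N+o(1/N)$. So, for fixed $g$, fixed $t\ne0$, and large $N$, this incidence lies in the upper band if $t>0$ and in the lower band if $t<0$.

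Let $\ZZ^2$ act on the first coordinate of $\Omega=\ZZ^2\times\{1,2,\dots\}$. Use the invariant mean $\mu_g\lim_{N\to\mathcal U}$, where $\mu$ is invariant on $\ZZ^2$ and $\mathcal U$ is a non-principal ultrafilter. A stable representation would make
\[
c(t)=\mu_g\lim_{N\to\mathcal U}R\bigl(P_N(g+(t,t^2)),\ell_N(g)\bigr)
\]
a correlation sequence in a stable structure. But $c$ equals $1$ on one side of $0$ and equals $0$ on the other, contrary to Theorem \ref{Theorem_Ergodic}.
\end{proof}

\section{Conclusion}

For semialgebraic families, finite Littlestone dimension always comes from the chain condition that zero sets satisfy, but it need not come from any stable structure. The next two examples show that neither the Littlestone dimension nor the dimension of the ambient space can be lowered in Theorem \ref{Theorem_Parabola}. Both use the fact that a rectangle $A\times B$ is the intersection of two families of zero sets, namely $A\times Y$ and $X\times B$.

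\begin{example}
Let $R\subseteq X\times Y$ be any family with $\ldim(R)\le1$. No point lies in two distinct members while being omitted by two others. Let $A$ be the set of points omitted by at most one distinct member. Then the distinct members of $R'=R\sd(A\times Y)$ are pairwise disjoint. Name them by distinct non-zero elements of a large field. Let $v(b)$ be the name of $R'_b$, and let $u(a)$ be the name of the member containing $a$, or $0$ if there is none. Then $R'=\{(a,b):u(a)-v(b)=0\}$, so $R$ is a Boolean combination of families of zero sets.
\end{example}

\begin{example}
Let $R\subseteq\RR\times\RR^n$ be semialgebraic of finite Littlestone dimension. By Lemma \ref{Lemma_Classes} with $A=\RR$, there is a finite union $Q$ of semialgebraic rectangles such that every member of $R\sd Q$ is finite. These finite sets have bounded size, so they are the zero sets of polynomials of bounded degree. Again $R$ is a Boolean combination of families of zero sets.
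\end{example}

Several questions remain. The proof of Theorem \ref{Theorem_Equations} uses Zariski closure, and we do not know whether the theorem holds in every o-minimal structure. We have also not characterized the stably representable semialgebraic families. For instance, are the translates of a half-circle stably representable? Finally, let $T\subseteq\ZZ$, and suppose that the translates of $\{(t,t^2):t\in T\}$ are stably representable. By Theorem \ref{Theorem_Ergodic}, the set $T$ has a uniform density. Must it be periodic up to a set of density zero?

\begin{thebibliography}{99}

\bibitem{Austin} T. Austin, \emph{On the norm convergence of non-conventional ergodic averages}, Ergodic Theory Dynam. Systems \textbf{30} (2010), 321--338.

\bibitem{BPS} S. Ben-David, D. P\'al, and S. Shalev-Shwartz, \emph{Agnostic online learning}, Proceedings of COLT, 2009.

\bibitem{BK} I. Ben Yaacov and H. J. Keisler, \emph{Randomizations of models as metric structures}, Confluentes Math. \textbf{1} (2009), 197--223.

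\bibitem{Bergelson} V. Bergelson, \emph{Weakly mixing PET}, Ergodic Theory Dynam. Systems \textbf{7} (1987), 337--349.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{CF} H. Chase and J. Freitag, \emph{Model theory and machine learning}, Bull. Symb. Log. \textbf{25} (2019), 319--332.

\bibitem{vdD} L. van den Dries, \emph{Tame topology and o-minimal structures}, Cambridge University Press, 1998.

\bibitem{GHIS} M. G\"o\"os, N. Harms, V. Imbach, and D. Sokolov, \emph{Sign-rank of $k$-Hamming distance is constant}, arXiv:2506.12022.

\bibitem{Grothendieck} A. Grothendieck, \emph{Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux}, Amer. J. Math. \textbf{74} (1952), 168--186.

\bibitem{GKNS} V. Guingona, A. Kolesnikov, J. Nierwinski, and R. Soucy, \emph{Littlestone and VC-dimension of families of zero sets}, arXiv preprint, 2021.

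\bibitem{HZ} N. Harms and V. Zamaraev, \emph{Randomized communication and implicit representations for matrices and graphs of small sign-rank}, Proceedings of SODA, 2024.

\bibitem{HTY} D. M. Hoffmann, C.-M. Tran, and J. Ye, \emph{Stable formulas in ordered structures}, arXiv:2004.10953.

\bibitem{Leibman} A. Leibman, \emph{Polynomial sequences in groups}, J. Algebra \textbf{201} (1998), 189--206.

\bibitem{LeibmanRec} A. Leibman, \emph{Multiple recurrence theorem for measure preserving actions of a nilpotent group}, Geom. Funct. Anal. \textbf{8} (1998), 853--931.

\bibitem{Littlestone} N. Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning \textbf{2} (1988), 285--318.

\bibitem{MPZ} A. Martin-Pizarro and M. Ziegler, \emph{Trois couleurs: a new non-equational theory}, arXiv:1905.08294.

\bibitem{PS} A. Pillay and G. Srour, \emph{Closed sets and chain conditions in stable theories}, J. Symbolic Logic \textbf{49} (1984), 1350--1362.

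\bibitem{RST} A. Rakhlin, K. Sridharan, and A. Tewari, \emph{Sequential complexities and uniform martingale laws of large numbers}, Probab. Theory Related Fields \textbf{161} (2015), 111--153.

\bibitem{Shelah} S. Shelah, \emph{Classification theory and the number of non-isomorphic models}, 2nd ed., North-Holland, 1990.

\bibitem{Tao} T. Tao, \emph{Norm convergence of multiple ergodic averages for commuting transformations}, Ergodic Theory Dynam. Systems \textbf{28} (2008), 657--688.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. \textbf{16} (1971), 264--280.

\bibitem{Walsberg} E. Walsberg, \emph{Notes on trace equivalence}, arXiv preprint, 2021.

\bibitem{Walsh} M. N. Walsh, \emph{Norm convergence of nilpotent ergodic averages}, Ann. of Math. (2) \textbf{175} (2012), 1667--1688.

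\bibitem{ZK} P. Zorin-Kranich, \emph{Norm convergence of multiple ergodic averages on amenable groups}, J. Anal. Math. \textbf{130} (2016), 219--241.

\end{thebibliography}

\end{document}
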